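# A short proof of the breakdown point of signal subspace estimation

Claude

*Autonomous unpublished manuscript*

***Abstract*—For a signal covariance of fixed rank and unitarily or orthogonally invariant noise whose spectrum converges without outliers, Nadakuditi and Benaych-Georges expressed the bias and breakdown point of PCA through the T-transform of the noise spectrum. We give a short, complete proof of their theorems. One matrix congruence locates the sample eigenvalues, and the eigenvector theorems follow by differentiating the answer in the signal strength. Repeated signal eigenvalues need no separate treatment. Eigenvector breakdown extends from rank one to any fixed rank under the same edge condition.**

## I. Introduction

In high dimensions, principal components lose track of a signal once its strength falls below a threshold. First established for Wishart matrices (see e.g. [3], [4]), this was stated for general invariant noise in [1], which gives a rank-one heuristic and refers to [2] for the proof. Here we prove the full result by 1) counting the sample eigenvalues above a fixed real level with Sylvester's law of inertia and 2) deducing every eigenvector statement from the eigenvalue limits with Ky Fan's inequality. The only probabilistic estimate is a fourth moment bound. Section II fixes the model, Section III states the results and credits the closest earlier arguments, and Section IV contains the whole proof. Section V gives an example and treats negative signal eigenvalues.

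## II. The sample covariance matrix model

As in [1], the signal-plus-noise sample covariance matrix and its non-Hermitian companion are

$$S_n=(I_n+P_n)^{1/2}X_n(I_n+P_n)^{1/2},\qquad \widetilde S_n=X_n(I_n+P_n).$$

They are similar, so they have the same real eigenvalues. Eigenvalues are listed in decreasing order with multiplicity.

### A. Assumptions and notation

The matrices are either all real or all complex, and we assume the following.

- The noise $X_n$ is positive semidefinite. Its law is invariant under orthogonal conjugation in the real case and unitary conjugation in the complex case.
- The empirical eigenvalue distribution of $X_n$ converges weakly, almost surely, to a non-random compactly supported probability measure $\mu_X$. Also $\lambda_n(X_n)\to a$ and $\lambda_1(X_n)\to b$ almost surely, where $a$ and $b$ are the minimum and maximum of $\operatorname{supp}\mu_X$.
- The signal covariance is $P_n=U_n\Sigma U_n^*$. Here $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ is fixed, with $\sigma_1\ge\dots\ge\sigma_r>0$. The $n\times r$ matrix $U_n$ has orthonormal columns and is deterministic or independent of $X_n$.

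We take $b>0$. If $b=0$, all eigenvalues of $S_n$ tend to zero and the hypotheses of the eigenvector theorems of [1] cannot hold.

The T-transform

$$T(z)=\int\frac{t}{z-t}\,\mathrm d\mu_X(t),\qquad z\in\mathbb R\setminus[a,b],$$

is smooth with $T'<0$, and maps $(b,\infty)$ onto $(0,T(b^+))$. Put $\sigma_{\rm B}=1/T(b^+)$, with $1/\infty=0$, and

$$\rho(\sigma)=\begin{cases}T^{-1}(1/\sigma)&\text{if }\sigma>\sigma_{\rm B},\\ b&\text{if }\sigma\le\sigma_{\rm B}.\end{cases}$$

For a signal eigenvalue $\tau\in\{\sigma_1,\dots,\sigma_r\}$, let $E_\tau$ be the orthogonal projection onto $\ker(\tau I_n-P_n)$. Thus $\|E_\tau v\|$ is the quantity written $|\langle v,\ker(\tau I_n-P_n)\rangle|$ in [1].

## III. Characterizing the breakdown point

Fix $i\in\{1,\dots,r\}$, and let $\widetilde v_i$ be any unit eigenvector of $\widetilde S_n$ for $\lambda_i(\widetilde S_n)$. Limits are taken as $n\to\infty$.

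**Theorem 3.1 (Eigenvalues):** We have $\lambda_i(\widetilde S_n)\xrightarrow{\rm a.s.}\rho(\sigma_i)$.

**Theorem 3.2 (Eigenvector bias):** Suppose that $\sigma_i>\sigma_{\rm B}$, and put $\rho_i=\rho(\sigma_i)$. Then

a) $\displaystyle \|E_{\sigma_i}\widetilde v_i\|^2\xrightarrow{\rm a.s.}\frac{-1}{\sigma_i^2\rho_iT'(\rho_i)+\sigma_i}$;

b) $\|E_\tau\widetilde v_i\|\xrightarrow{\rm a.s.}0$ for every signal eigenvalue $\tau\ne\sigma_i$.

**Theorem 3.3 (Eigenvector breakdown):** Suppose that $\sigma_i\le\sigma_{\rm B}$. If some signal eigenvalue equals $\sigma_{\rm B}$, suppose also that $T'(b^+)=-\infty$. Then the projection of $\widetilde v_i$ onto $\operatorname{range}(P_n)$ tends to zero in norm, almost surely.

For $\sigma>0$, the condition $1/\sigma\in(T(a^-),T(b^+))$ used in [1] says exactly that $\sigma>\sigma_{\rm B}$, because $T(a^-)\le0$. So Theorems 3.1 and 3.2 are those of [1]. Theorem 3.3 is stronger than its counterpart there, which assumes $r=1$ and always requires $T'(b^+)=-\infty$. An extension to general $r$ is announced in [2, Remark 2.5] under an eigenvalue repulsion hypothesis, which we do not need.

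### A. The Sample Covariance Matrix Form

**Corollary 3.4:** Let $\widetilde u_i$ be any unit eigenvector of $S_n$ for $\lambda_i(S_n)$. Theorems 3.2 and 3.3 hold with $\widetilde u_i$ in place of $\widetilde v_i$, except that the limit in Theorem 3.2 a) becomes

$$\frac{(1+\sigma_i)\rho'(\sigma_i)}{\rho(\sigma_i)}=-\frac{1+\sigma_i}{\sigma_i^2\rho_iT'(\rho_i)}. \tag{1}$$

The expression printed in [1, Section III-A] lacks a factor $\sigma_i\rho_i$ in the denominator. Section V-A checks (1) against the Wishart case.

### B. Connection with Earlier Proofs

The proof in [2] follows the zeros of an $r\times r$ analytic determinant and handles repeated signal eigenvalues by a perturbation argument. It then represents each eigenvector through the resolvent at the random sample eigenvalue, with a separate argument for breakdown. Knowles and Yin [5], for Wigner noise, and Huang [6], also for invariant noise, locate outliers by following eigenvalue branches along the real axis. Huang's eigenvector argument uses both the resolvent and its square at the sample eigenvalue, and covers signals above the threshold. Noiry's spectral measure method [7], for Wigner and Wishart type noise, gives overlaps summed over a cluster of outliers.

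Both of our tools have precedents. The counting step is the Birman–Schwinger principle [8], [9]. Shmalo [10] uses such an inertia count for rectangular spiked models. The link between overlaps and eigenvalue derivatives is the Hellmann–Feynman formula, used for a simple Wishart outlier in [11]. Passing derivatives to the limit by convexity is familiar from statistical mechanics as Griffiths' lemma. The closest argument is that of Bandeira, Cipolloni, Schröder and van Handel [12, Theorem 2.9], who deduce the overlap of the *top* eigenvector from the top eigenvalue in an additive model.

The step we add is to differentiate the sum of the top $k$ eigenvalues and subtract the cases $k=i$ and $k=i-1$. This isolates the $i$-th eigenvector without any spectral gap, whether its eigenvalue is isolated, lies in a cluster, or sticks to the edge. A single inequality then replaces the eigenvector analysis of [2] and [6]. The resulting proof has no determinant equation, complex analysis, tracking of branches, uniform convergence in $z$, or estimate for the squared resolvent. Unlike [5], [6] and [12], it gives no rates.

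## IV. A short derivation of the breakdown point

We drop the index $n$ and use four textbook facts [13]. In (F2)–(F4), $A$ and $B$ are Hermitian.

- **(F1)** The products $CD$ and $DC$ have the same nonzero eigenvalues, with multiplicity.
- **(F2, Sylvester)** If $C$ is invertible, $A$ and $CAC^*$ have equally many positive eigenvalues.
- **(F3, Weyl)** If $A\preceq B$, then $\lambda_j(A)\le\lambda_j(B)$. Hence, for any $A$ and $B$, $|\lambda_j(A)-\lambda_j(B)|\le\|A-B\|$.
- **(F4, Ky Fan)** If $h_1,\dots,h_k$ are orthonormal, then $\sum_{j\le k}h_j^*Ah_j\le\sum_{j\le k}\lambda_j(A)$.

By (F1), $\widetilde S$ has the same eigenvalues as the Hermitian matrix

$$H=H(P)=X+X^{1/2}PX^{1/2},$$

which is affine in $P$.

### A. The Probabilistic Input

**Lemma 4.1:** For each fixed real $z\notin[a,b]$,

$$M(z):=U^*X(z-X)^{-1}U\xrightarrow{\rm a.s.}T(z)I_r. \tag{2}$$

*Proof:* Choose a bounded continuous real function $f$ equal to $t/(z-t)$ near $[a,b]$. Almost surely, $f(X)=X(z-X)^{-1}$ for large $n$, and $\frac1n\operatorname{tr}f(X)\to T(z)$. The matrix $D=f(X)-\frac1n(\operatorname{tr}f(X))I$ has eigenvalues $d_k$ with $\sum_kd_k=0$ and $|d_k|\le d:=2\sup|f|$. We need $U^*DU\to0$. By polarization, it suffices to show that $u^*Du\to0$ almost surely when $u=Uc$ for a fixed unit vector $c$.

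Let $g$ be a standard real or complex Gaussian vector, with $\mathbb E|g_k|^2=1$, independent of $X$. By invariance, $u^*Du$ has the law of $w^*Dw$ with $w=g/\|g\|$. The length $\|g\|$ is independent of $(w,X)$, and $\mathbb E\|g\|^8\ge n^4$ by Jensen's inequality. Conditioning on $X$ and diagonalizing $D$ gives

$$n^4\,\mathbb E(u^*Du)^4\le\mathbb E(g^*Dg)^4=\mathbb E\Big(\sum_kd_k\xi_k\Big)^4\le3n^2d^4\,\mathbb E\xi_1^4,$$

where $\xi_k=|g_k|^2-1$. The last bound holds because the $\xi_k$ are independent and centered, so only the at most $3n^2$ terms with paired indices survive. Hence $\sum_n(u^*Du)^4$ has finite mean, and its terms tend to zero almost surely. ∎

Fix an outcome for which the limits assumed in Section II hold and (2) holds for all rational $z\notin[a,b]$. Such outcomes form an event of probability one, and **this event does not depend on $\Sigma$**. The rest of the proof is deterministic.

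### B. Eigenvalue Phase Transition: Counting

*Proof of Theorem 3.1:* Take a rational $z>b$, and $n$ so large that $z>\lambda_1(X)$. With $F=(z-X)^{-1/2}X^{1/2}U$, we have $F^*F=M:=M(z)$ and

$$H-z=(z-X)^{1/2}\,(F\Sigma F^*-I)\,(z-X)^{1/2}. \tag{3}$$

By (F2), $H$ has as many eigenvalues above $z$ as $F\Sigma F^*$ has above $1$. By (F1), the nonzero eigenvalues of $F\Sigma F^*$ are those of $M\Sigma$, hence those of $M^{1/2}\Sigma M^{1/2}$. Therefore

$$\lambda_i(H)>z\iff\lambda_i(M^{1/2}\Sigma M^{1/2})>1.$$

By (2) and (F3), $\lambda_i(M^{1/2}\Sigma M^{1/2})\to\sigma_iT(z)$. This limit is less than $1$ if $z>\rho(\sigma_i)$, and greater than $1$ if $b<z<\rho(\sigma_i)$. So $\limsup\lambda_i(H)\le\rho(\sigma_i)$, with a matching lower bound when $\rho(\sigma_i)>b$.

It remains to see that $\liminf\lambda_i(H)\ge b$. Since $H\succeq X$, we have $\lambda_i(H)\ge\lambda_i(X)$. For $\varepsilon>0$, the interval $(b-\varepsilon,\infty)$ has positive $\mu_X$-measure. By weak convergence, it eventually contains at least $i$ eigenvalues of $X$. ∎

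### C. Eigenvector Phase Transition: Differentiating

For each $n$, take any orthonormal vectors $h_1,\dots,h_r$ with $Hh_j=\lambda_j(H)h_j$, and put $x_j=X^{1/2}h_j$.

**Lemma 4.2:** If $\rho$ is differentiable at $\sigma_1,\dots,\sigma_i$, then for every signal eigenvalue $\tau$,

$$\|E_\tau x_i\|^2\longrightarrow\begin{cases}\rho'(\sigma_i)&\text{if }\tau=\sigma_i,\\0&\text{otherwise.}\end{cases}$$

*Proof:* Replacing $P$ by $P+sE_\tau$ adds $s$ to the entries of $\Sigma$ that equal $\tau$ and leaves $U$ unchanged. For small $|s|$ the entries stay positive and in the same order, so Theorem 3.1 applies. Moreover,

$$h_j^*H(P+sE_\tau)h_j=\lambda_j(H(P))+s\|E_\tau x_j\|^2.$$

For $0\le k\le i$, (F4) and Theorem 3.1 now give

$$\begin{aligned}s\sum_{j\le k}\|E_\tau x_j\|^2&\le\sum_{j\le k}\big[\lambda_j(H(P+sE_\tau))-\lambda_j(H(P))\big]\\&\xrightarrow[n\to\infty]{}\sum_{j\le k:\ \sigma_j=\tau}\big[\rho(\sigma_j+s)-\rho(\sigma_j)\big].\end{aligned} \tag{4}$$

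Dividing by $s>0$ bounds the upper limit of $\sum_{j\le k}\|E_\tau x_j\|^2$ from above. Dividing by $s<0$ bounds its lower limit from below. The two bounds meet as $s\to0$, so

$$\sum_{j\le k}\|E_\tau x_j\|^2\longrightarrow\sum_{j\le k:\ \sigma_j=\tau}\rho'(\sigma_j).$$

Subtract the case $k=i-1$ from the case $k=i$. ∎

*Proof of Theorems 3.2 and 3.3 and Corollary 3.4:* From the definition of $\rho$,

$$\rho'(\sigma)=\begin{cases}\dfrac{-1}{\sigma^2T'(\rho(\sigma))}>0&\text{if }\sigma>\sigma_{\rm B},\\[2mm]0&\text{if }\sigma<\sigma_{\rm B}.\end{cases} \tag{5}$$

If $\sigma_{\rm B}>0$ and $T'(b^+)=-\infty$, the first expression tends to zero as $\sigma\downarrow\sigma_{\rm B}$. Since $\rho$ is continuous, the mean value theorem then gives $\rho'(\sigma_{\rm B})=0$. So Lemma 4.2 applies under the hypotheses of either theorem.

Let $\lambda=\lambda_i(H)$, which is positive for large $n$, and let $y=X^{1/2}(I+P)\widetilde v_i$. Then $X^{1/2}y=\lambda\widetilde v_i$, so $y\ne0$ and $Hy=\lambda y$. We may therefore choose the $h_j$ with $h_i=y/\|y\|$, which gives $\widetilde v_i=x_i/\|x_i\|$. Now

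$$\lambda=h_i^*Hh_i=x_i^*(I+P)x_i=\|x_i\|^2+\sum_\tau\tau\|E_\tau x_i\|^2, \tag{6}$$

where $\tau$ runs over the distinct signal eigenvalues. By Lemma 4.2, $\|x_i\|^2\to\rho(\sigma_i)-\sigma_i\rho'(\sigma_i)$. This limit is positive. It equals $b$ in Theorem 3.3, and in Theorem 3.2 it is at least $\lim\|E_{\sigma_i}x_i\|^2=\rho'(\sigma_i)>0$. Hence

$$\|E_{\sigma_i}\widetilde v_i\|^2\to\frac{\rho'(\sigma_i)}{\rho(\sigma_i)-\sigma_i\rho'(\sigma_i)},\qquad\|E_\tau\widetilde v_i\|\to0\quad(\tau\ne\sigma_i).$$

Substituting (5) gives Theorem 3.2, and substituting $\rho'(\sigma_i)=0$ gives Theorem 3.3.

For the corollary, take $\widetilde v_i$ to be the normalization of $(I+P)^{-1/2}\widetilde u_i$, an eigenvector of $\widetilde S$ for $\lambda$. By (6), $\widetilde u_i=(I+P)^{1/2}x_i/\sqrt\lambda$. Thus $\|E_\tau\widetilde u_i\|^2=(1+\tau)\|E_\tau x_i\|^2/\lambda$, and Lemma 4.2 gives the stated limits. ∎

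## V. Applications and Extensions

### A. Wishart Noise

For Wishart noise with limiting sensor-to-snapshot ratio $c$, one has $\sigma_{\rm B}=\sqrt c$, and $\rho(\sigma)=(1+\sigma)(1+c/\sigma)$ above this threshold [2, Section 3.2]. Formula (1) then equals

$$\frac{1-c/\sigma^2}{1+c/\sigma},$$

in agreement with Paul [4]. The expression printed in [1] would give $(1+\sigma)(\sigma^2-c)/\sigma$, which exceeds $1$ for large $\sigma$.

### B. Negative Signal Eigenvalues

A signal covariance has no negative eigenvalues, but the two-sided interval in [1, Theorem 3.2] formally admits them. The same proof covers this case for $\widetilde S$.

Let $\sigma_1\ge\dots\ge\sigma_r$ be nonzero reals. Positivity was needed only for the bound $H\succeq X$. Replace that bound by Weyl's interlacing inequalities $\lambda_{j+r}(X)\le\lambda_j(H)$ and $\lambda_{j+r}(H)\le\lambda_j(X)$, which hold because $H-X$ has rank at most $r$ [13]. Theorems 3.1–3.3 then hold as stated.

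At the lower edge, for $z<a$ and large $n$, replace (3) by

$$z-H=(X-z)^{1/2}\big(F(-\Sigma)F^*-I\big)(X-z)^{1/2},$$

where now $F=(X-z)^{-1/2}X^{1/2}U$ and $F^*F\to-T(z)I_r$. The count shows that eventually $\lambda_{n-r+i}(H)<z$ if $\sigma_iT(z)>1$, and $\lambda_{n-r+i}(H)\ge z$ if $\sigma_iT(z)<1$. So when $1/\sigma_i\in(T(a^-),0)$, this eigenvalue tends to the solution $\rho_i<a$ of $T(\rho_i)=1/\sigma_i$.

The same condition then holds for $\sigma_i,\dots,\sigma_r$ and for nearby values. Applying (F4) to $-H$ therefore gives Lemma 4.2 for the eigenvector of index $n-r+i$, with $\rho$ denoting this lower branch of $T^{-1}(1/\sigma)$. The normalization needs only $\lambda\ne0$. If $\rho_i=0$, then $a>0$, so $X$ is eventually invertible and we take $y=X^{-1/2}\widetilde v$ instead. Thus both limits of Theorem 3.2 hold for any unit eigenvector $\widetilde v$ associated with $\lambda_{n-r+i}(\widetilde S)$.

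### C. Other Noise Models

Invariance and independence were used only in Lemma 4.1. All the results therefore hold for any positive semidefinite noise that satisfies the spectral assumptions of Section II and the limit (2).

## VI. Conclusion

The single curve $\rho$ describes the breakdown of signal subspace estimation. Its values are the limiting sample eigenvalues, by the congruence (3). Its slopes determine the eigenvector overlaps, by the inequality (4). The estimate breaks down where the curve is flat.

The one situation left out, here as in [1], is that of a signal eigenvalue exactly at $\sigma_{\rm B}$ when $T'(b^+)$ is finite. There $\rho$ has a corner, and we make no claim about the eigenvectors whose eigenvalues tend to $b$. Transitions of this discontinuous kind are studied in [14].
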